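\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rmax}{R_{\max}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lth}{\lambda_{\mathrm{th}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\lpa}{\textsf{LowPopArt}}
\newcommand{\wlpa}{\textsf{Warm-LowPopArt}}
\DeclareMathOperator{\tr}{tr}
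\DeclareMathOperator{\ve}{vec}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\reshape}{reshape}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Low-Rank Matrix Estimation without Trace Inequalities:\\
A Short Proof of the \lpa{} Recovery Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Jang, Zhang and Jun (2024) on low-rank trace regression. It says that their estimator \lpa{} has operator norm error $\tilde O(\sigma\sqrt{B(Q)/n_0})$ from $n_0$ samples, where $B(Q)$ depends on the covariance $Q$ of the measurements. The existing proof invokes Minsker's deviation inequality, which rests on Lieb's concavity theorem. We give a short, self-contained proof for the same estimator, tuning and assumptions, with explicit constants. The concentration step applies the maximum modulus principle to one scalar function, a quadratic form in a product of matrix exponentials averaged over the failure event. It uses neither Lieb's theorem nor any Golden--Thompson inequality, and it needs no operator convexity or Lie--Trotter formula.
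\end{abstract}

\section{Introduction and related work}

Ratings of products by users, and interactions between drugs and proteins, are often modeled by a matrix of small rank that can be observed only through noisy linear measurements. In low-rank trace regression \citep{klt11}, the learner sees pairs $(X_i,Y_i)$ with $Y_i=\inner{\Theta^*}{X_i}+\eta_i$ and estimates $\Theta^*$. The same task arises in the exploration phase of low-rank bandits, where the learner draws the $X_i$ from an arm set $\cA$.

\citet{jzj24} introduced \lpa{} for this problem. Their main result bounds its operator norm error through a quantity $B(Q)$ of the measurement distribution. Their experimental design criterion and both of their regret upper bounds are built on this result.

Their proof computes a matrix variance and then cites \citet[Corollary 3.1]{minsker18}, so most of the work lies behind that citation. Minsker follows the trace exponential method of \citet{tropp12a}, which needs the theorem of \citet{lieb73} that $A\mapsto\tr\exp(H+\log A)$ is concave. The short derivation of Lieb's theorem in \citet{tropp12b} starts from another substantial result, the joint convexity of quantum relative entropy. A development from first principles takes a chapter of \citet{tropp15}. Appendix~\ref{app:related} discusses other approaches to matrix concentration. This leads to our question:
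\begin{center}
\textit{Can the guarantee of \lpa{} be proved from scratch, at full strength,\\ with only basic linear algebra and scalar analysis?}
\end{center}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Route & Object studied & Tools for non-commutativity\\
\midrule
\citet{jzj24}, & $\EE\tr e^{S}$ & Lieb's concavity theorem,\\
via \citet{minsker18} & & monotonicity of $\tr\exp$\\[3pt]
Multivariate Golden--Thompson & $\EE\tr e^{S}$ & Stein--Hirschman interpolation of\\
\citep{sbt17} & & Schatten norms, Lie--Trotter formula\\
\midrule
This paper & one scalar function $f(z)$ & maximum modulus principle\\
\bottomrule
\end{tabular}
\caption{Ways to bound the sum $S$ of random matrices that governs the error of \lpa. The first row is the published proof. The second is the known technique closest to ours.}
\label{tab:routes}
\end{table}

We show that it can. We work under Assumptions 1 and 3 of \citet{jzj24}:

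\begin{assumption}[Bounded arms]\label{as:op}
Every $A\in\cA$ has $\|A\|_\op\le1$.
\end{assumption}

\begin{assumption}[Bounded mean response]\label{as:reward}
Every $A\in\cA$ has $|\inner{\Theta^*}{A}|\le\rmax$.
\end{assumption}

We make two contributions.

\textbf{First,} we give a direct proof of the matrix tail bound that the analysis needs (Lemma~\ref{lem:tail}). The bound is known, and what we contribute is the proof. It uses the spectral theorem, the product rule, the Cauchy--Schwarz inequality and the maximum modulus principle. Table~\ref{tab:routes} compares these prerequisites with those of earlier arguments.

\textbf{Second,} we deduce the recovery guarantee in all the forms stated by \citet{jzj24}: their Theorems 3.1, 3.2 and 3.4 and Corollary 3.3, which carry the same numbers here. We keep their influence function, scale parameter and threshold. We lose no logarithmic factor and add no condition on the sample size.

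\section{Preliminaries}

\paragraph{Basic notations.}
Let $\cA\subseteq\RR^{d_1\times d_2}$ and $d=\max(d_1,d_2)$. The map $\ve$ stacks the columns of a matrix, $\reshape$ is its inverse, and $\inner{A}{A'}=\tr(A^\top A')$. The operator, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $M^\dagger$ for the conjugate transpose and $\preceq$ for the semidefinite order.

For a symmetric matrix $M$, $\lmax(M)$ is the largest (signed) eigenvalue, and $g(M)$ is obtained by applying the scalar function $g$ to the eigenvalues. Thus $g\le h$ on the spectrum of $M$ implies $g(M)\preceq h(M)$.

\paragraph{Trace regression.}
The unknown $\Theta^*\in\RR^{d_1\times d_2}$ has rank at most $r$. We observe $X_i$ and $Y_i=\inner{\Theta^*}{X_i}+\eta_i$ for $i=1,\dots,n_0$. The pairs $(X_i,\eta_i)$ are independent, and each $X_i$ has law $\pi$ on $\cA$. The matrix
\[
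Q=\EE_{X\sim\pi}[\ve(X)\ve(X)^\top]
\]
is known and invertible. Of the noise we need only $\EE[\eta_i\mid X_i]=0$ and $\EE[\eta_i^2\mid X_i]\le\sigma^2$, where $\sigma>0$. Independent centered $\sigma$-subgaussian noise, as in \citet{jzj24}, satisfies both conditions.

\begin{definition}[\citealp{catoni12,minsker18}]
The influence function $\phi$ and the dilation $\cH$ are
\[
\phi(x)=\operatorname{sign}(x)\ln\Big(1+|x|+\frac{x^2}{2}\Big),
\qquad
\cH(A)=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}.
\]
The upper right $d_1\times d_2$ block of a square matrix $M$ of order $d_1+d_2$ is denoted by $M_{\mathsf{ht}}$.
\end{definition}

For every real $x$,
\begin{equation}\label{eq:catoni}
e^{\phi(x)}\le1+x+x^2/2 .
\end{equation}
This is an equality for $x\ge0$. For $x<0$ it follows from $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$.

Let $A=\sum_js_ja_jb_j^\top$ be a singular value decomposition. Then $\cH(A)$ has eigenvectors $(a_j,\pm b_j)/\sqrt2$ with eigenvalues $\pm s_j$, and its other eigenvalues vanish. Since $\phi$ is odd,
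\begin{equation}\label{eq:dilation}
\lmax(\cH(A))=\|A\|_\op,
\qquad
\phi(\cH(A))=\cH\Big(\sum_j\phi(s_j)a_jb_j^\top\Big).
\end{equation}

\section{\lpa: A short analysis}\label{sec:main}

We first recall the estimator. Let $D_j^{(\mathrm{col})}$ be the principal submatrix of $Q^{-1}$ on the $d_1$ coordinates that $\ve$ assigns to column $j$. Let $D_j^{(\mathrm{row})}$ be the principal submatrix on the $d_2$ coordinates assigned to row $j$. Define
\[
B(Q)=\max\bigg\{\lmax\Big(\sum_{j=1}^{d_2}D_j^{(\mathrm{col})}\Big),\ \lmax\Big(\sum_{j=1}^{d_1}D_j^{(\mathrm{row})}\Big)\bigg\}.
\]

\begin{algo}[\lpa; \citealp{jzj24}]\label{alg:lpa}
The inputs are $n_0$ samples, the matrix $Q$, a pilot estimate $\Theta_0$, a radius $R_0\ge0$ and a failure rate $\delta\in(0,1)$. Put
\[
L=\ln\frac{2d}{\delta},\qquad
\nu=\frac{1}{\sigma+R_0}\sqrt{\frac{2L}{B(Q)n_0}},\qquad
\lth=2(\sigma+R_0)\sqrt{\frac{B(Q)L}{n_0}}.
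\]
\begin{enumerate}
\item For each $i$, form $M_i=(Y_i-\inner{\Theta_0}{X_i})\,\reshape(Q^{-1}\ve(X_i))$.
\item Set $\Theta_1=\Theta_0+\frac{1}{n_0\nu}\big(\sum_{i=1}^{n_0}\phi(\nu\cH(M_i))\big)_{\mathsf{ht}}$.
\item Return $\hat\Theta$, obtained from $\Theta_1$ by replacing each singular value at most $\lth$ with zero.
\end{enumerate}
\end{algo}

\paragraph{Analysis of Algorithm~\ref{alg:lpa}.}
The central statement concerns $\Theta_1$, and the others follow from it in a few lines. Complete proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:theta1}
Let Assumption~\ref{as:op} hold, and let $\Theta_0$ be a fixed matrix with $|\inner{\Theta_0-\Theta^*}{A}|\le R_0$ for all $A\in\cA$. For every $n_0\ge1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\Theta_1-\Theta^*\|_\op\le\varepsilon:=(\sigma+R_0)\sqrt{\frac{2B(Q)}{n_0}\ln\frac{2d}{\delta}} .
\end{equation}
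\end{theorem}

The threshold equals $\sqrt2\,\varepsilon$, so it removes every singular value that is due to the error alone.

\begin{theorem}\label{thm:threshold}
On the event \eqref{eq:main}, $\rank(\hat\Theta)\le r$ and $\|\hat\Theta-\Theta^*\|_\op\le(1+\sqrt2)\varepsilon$.
\end{theorem}

\begin{corollary}\label{cor:norms}
On the event \eqref{eq:main},
\[
\|\hat\Theta-\Theta^*\|_*\le2r(1+\sqrt2)\varepsilon,
\qquad
\|\hat\Theta-\Theta^*\|_F\le\sqrt{2r}\,(1+\sqrt2)\varepsilon .
\]
\end{corollary}

With the pilot $\Theta_0=0$, these bounds scale with $\sigma+\rmax$. Spending half of the data on a better pilot removes $\rmax$ from the error.

\begin{algo}[\wlpa; \citealp{jzj24}]\label{alg:warm}
Split an even number $n_0$ of samples into halves. Run Algorithm~\ref{alg:lpa} on the first half with pilot $0$, radius $\rmax$ and failure rate $\delta/2$, and call the output $\Theta_0$. Run it on the second half with pilot $\Theta_0$, radius $\sigma$ and failure rate $\delta/2$, and return the output $\hat\Theta$.
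\end{algo}

\begin{theorem}\label{thm:warm}
Let Assumptions~\ref{as:op} and~\ref{as:reward} hold, and let
\[
n_0\ge100\,r^2B(Q)\Big(\frac{\sigma+\rmax}{\sigma}\Big)^2\ln\frac{4d}{\delta}.
\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:warm} has rank at most $r$ and satisfies
\[
\|\hat\Theta-\Theta^*\|_\op\le10\,\sigma\sqrt{\frac{B(Q)}{n_0}\ln\frac{4d}{\delta}} .
\]
\end{theorem}

\begin{remark}
\citet{jzj24} state this theorem with $\rmax$, while their pseudocode and proof use a bound $S_*\ge\|\Theta^*\|_*$ in its place. Under Assumption~\ref{as:op} one may take $\rmax=S_*$, so Theorem~\ref{thm:warm} covers both versions.
\end{remark}

\paragraph{Comparison with the trace exponential method.}
The difficulty of Theorem~\ref{thm:theta1} lies in the following bound.

\begin{lemma}\label{lem:tail}
Let $Z_1,\dots,Z_n$ be independent real symmetric $m\times m$ random matrices with $\EE e^{\|Z_i\|_\op}<\infty$. Let $C_1,\dots,C_n$ be fixed real symmetric matrices with $\EE e^{Z_i}\preceq e^{C_i}$. Then $S=\sum_{i=1}^n(Z_i-C_i)$ satisfies
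\[
\PP(\lmax(S)>s)\le me^{-s}\qquad\text{for all }s\in\RR .
\]
\end{lemma}

The usual proof shows $\EE\tr e^S\le m$ by Lieb's theorem and applies Markov's inequality \citep{tropp11}. A trace inequality is needed there because $e^S$ does not factor over the summands. We never form $e^S$. We work with the product
\[
G(z)=e^{-zC_1}e^{zZ_1}\cdots e^{-zC_n}e^{zZ_n},
\]
whose only link to $S$ is the identity $G'(0)=S$. This identity holds whether or not the factors commute. The product is unitary when $\re z=0$, and independence gives $\EE\|G(z)\|_F^2\le m$ when $\re z=1/2$. Hadamard's three-lines argument turns these two bounds into a bound on a derivative at $0$.

\paragraph{Main novelty compared to \citet{sbt17} and \citet{glss18}.}
Interpolating a product of complex matrix exponentials, and then letting the parameter tend to $0$, is the idea of \citet{sbt17}. They use it to prove a multivariate Golden--Thompson inequality. \citet{glss18} derived matrix concentration from an inequality of this kind by bounding the expected squared Frobenius norm of the product.

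Both works interpolate with the matrices held fixed. At that stage the plain three-lines theorem would leave a supremum over $\im z$ inside the expectation, which the second moment bound does not control. They therefore use an integral against an explicit boundary measure. They also need Schatten norm duality and the Lie--Trotter formula to return to $\tr e^S$.

We take the expectation first. With $u$ a top eigenvector of $S$, we interpolate the deterministic scalar function
\[
f(z)=\EE\big[u^\top G(z)u\ \big|\ \lmax(S)>s\big].
\]
The supremum over $\im z$ now falls outside the expectation, where it costs nothing. Moreover $f'(0)\ge s$ by construction, so the tail bound comes out directly. This removes the boundary measure, the Schatten norms and the Lie--Trotter formula. We have not found this argument in the literature.

\begin{remark}
The simpler proof costs nothing in the standard constants. Let $V_i$ be independent, centered and symmetric with $\|V_i\|_\op\le1$. For $\theta>0$ put $c=e^\theta-1-\theta$. Since $e^{\theta x}\le1+\theta x+cx^2$ on $[-1,1]$, Lemma~\ref{lem:tail} applies with $Z_i=\theta V_i$ and $C_i=c\,\EE V_i^2$. It gives
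\[
\PP\Big(\lmax\Big(\sum_iV_i\Big)>t\Big)\le m\exp\Big(-\theta t+c\,\Big\|\sum_i\EE V_i^2\Big\|_\op\Big).
\]
Optimizing over $\theta$ gives the matrix Bennett and Bernstein bounds of \citet{tropp12a} for such summands.
\end{remark}

\section{Conclusion}

The recovery guarantee of \lpa{} follows from a second moment computation and the maximum modulus principle for one scalar function. The regret upper bounds of \citet{jzj24} use the estimator through this guarantee, so our proof also serves as their estimation step. We have not revisited the rest of their bandit analysis or their lower bound.

Our argument controls the top eigenvalue and does not bound $\EE\tr e^S$. As written, it therefore does not give the effective dimension refinement of \citet[Theorem 3.2]{minsker18}, which the \lpa{} guarantee does not use. It would be interesting to obtain that refinement in the same way.

\appendix

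\section{Additional related work}\label{app:related}

\paragraph{Trace exponential methods.}
Lieb's theorem remains the standard route to matrix tail bounds; see the survey of \citet{tropp26}. The earlier method of \citet{aw02} and \citet{oliveira10} uses the two-matrix Golden--Thompson inequality. Applied directly to our sum, it asks for a bound on $\EE e^{Z_i-C_i}$, whereas \eqref{eq:catoni} bounds $\EE e^{Z_i}$. Here $C_i$ contains the unknown mean and need not commute with $Z_i$, so a further centering argument would be required. In our proof $e^{-zC_i}$ is one more factor of the product.

\paragraph{Moment methods and exchangeable pairs.}
\citet{mackey14} and \citet{tropp16} also avoid Lieb's theorem. Their bounds for independent sums involve almost sure bounds on the summands or moments of their norms. The summands of \lpa{} are biased and can be unbounded, so these results would need separate estimates for the bias and for large summands.

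\paragraph{Interpolation, products and conditioning.}
\citet{beigi13} used the three-lines theorem to prove quantum entropy inequalities. The recent short proof of a matrix Hoeffding inequality for Markov chains by \citet{kachaiev26} takes a multivariate Golden--Thompson inequality as given. Bounding moments of a product of independent matrices one factor at a time is standard; see \citet{hntw22}. Conditioning on the event whose probability is sought is a familiar device in information-theoretic proofs of concentration \citep{csiszar84,marton86}.

\paragraph{The remaining steps.}
The use of \eqref{eq:catoni} is due to \citet{catoni12} and, for matrices, to \citet{minsker18}. The identification of $B(Q)$ as a variance, the thresholding argument and the warm start are due to \citet{jzj24}. We prove all of these steps again, so that no result cited in this paper is used as an input.

\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

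\subsection{Proof of Theorem~\ref{thm:theta1}}

\begin{proof}
We apply Lemma~\ref{lem:tail}, which is proved in Appendix~\ref{app:tail}. Put $\Delta=\Theta^*-\Theta_0$ and $v=(\sigma+R_0)^2B(Q)$. Write $M_i=\xi_iW_i$, where
\[
\xi_i=\inner{\Delta}{X_i}+\eta_i,\qquad W_i=\reshape(Q^{-1}\ve(X_i)).
\]

\emph{Step 1: two moments.}
We have $\EE\ve(M_i)=Q^{-1}Q\ve(\Delta)$, so $\EE M_i=\Delta$. Also $\EE[\ve(W_i)\ve(W_i)^\top]=Q^{-1}$. Hence column $j$ of $W_i$ has second moment matrix $D_j^{(\mathrm{col})}$, and row $j$ has second moment matrix $D_j^{(\mathrm{row})}$. Summing over the columns and over the rows gives
\[
\EE[\cH(W_i)^2]=\EE\diag(W_iW_i^\top,W_i^\top W_i)
=\diag\Big(\sum_jD_j^{(\mathrm{col})},\sum_jD_j^{(\mathrm{row})}\Big)\preceq B(Q)I .
\]
Since $\EE[\xi_i^2\mid X_i]\le R_0^2+\sigma^2$, it follows that $\EE[\cH(M_i)^2]\preceq vI$.

\emph{Step 2: the tail bound.}
Let $Z_i=\phi(\nu\cH(M_i))$ and $C=\nu\cH(\Delta)+\frac12\nu^2vI$. The variable $e^{\|Z_i\|_\op}=1+\nu\|M_i\|_\op+\frac12\nu^2\|M_i\|_\op^2$ is integrable by Step 1. By \eqref{eq:catoni}, Step 1 and the inequality $1+x\le e^x$,
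\[
\EE e^{Z_i}\preceq I+\nu\,\EE\cH(M_i)+\tfrac12\nu^2\,\EE[\cH(M_i)^2]\preceq I+C\preceq e^C .
\]
Each $Z_i$ is a dilation by \eqref{eq:dilation}, so $\sum_iZ_i=n_0\nu\,\cH(\Theta_1-\Theta_0)$. The choice of $\nu$ gives $n_0\nu^2v/2=L$. Therefore
\[
S=\sum_{i=1}^{n_0}(Z_i-C)=n_0\nu\,\cH(\Theta_1-\Theta^*)-LI,
\qquad
\lmax(S)=n_0\nu\|\Theta_1-\Theta^*\|_\op-L .
\]
Lemma~\ref{lem:tail} with $s=L$ and $m=d_1+d_2\le2d$ shows that $\lmax(S)>L$ has probability at most $2de^{-L}=\delta$. Outside this event,
\[
\|\Theta_1-\Theta^*\|_\op\le\frac{2L}{n_0\nu}=\sqrt{\frac{2vL}{n_0}}=\varepsilon . \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

\begin{proof}
Let $\cE=\{\lmax(S)>s\}$ and $p=\PP(\cE)$. We may assume $p>0$. On $\cE$, choose a real unit vector $u$ with $u^\top Su>s$. (Taking the first such vector in a fixed dense sequence makes $u$ measurable.) For complex $z$ define
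\[
F_i(z)=e^{-zC_i}e^{zZ_i},\qquad G(z)=F_1(z)\cdots F_n(z),\qquad f(z)=\EE[u^\top G(z)u\mid\cE].
\]
On the strip $|\re z|<1$ we have $\|G(z)\|_\op\le\prod_ie^{\|C_i\|_\op+\|Z_i\|_\op}$, which is integrable by independence. So $f$ is bounded and holomorphic there, and we may differentiate under the expectation. The product rule gives $G'(0)=S$, and $G(0)=I$. Hence
\begin{equation}\label{eq:origin}
f(0)=1,\qquad f'(0)=\EE[u^\top Su\mid\cE]\ge s .
\end{equation}

\emph{Step 1: the line $\re z=0$.}
Every factor of $G(z)$ is unitary, so $|f(z)|\le1$.

\emph{Step 2: the line $\re z=1/2$.}
Here $z+\bar z=1$, so
\[
\EE[F_i(z)F_i(z)^\dagger]=e^{-zC_i}\,\EE[e^{Z_i}]\,e^{-\bar zC_i}\preceq e^{-zC_i}e^{C_i}e^{-\bar zC_i}=I .
\]
In $GG^\dagger=F_1\cdots F_nF_n^\dagger\cdots F_1^\dagger$, integrate out the independent factors $F_n,F_{n-1},\dots,F_1$ in turn. This gives $\EE[G(z)G(z)^\dagger]\preceq I$, and taking the trace gives $\EE\|G(z)\|_F^2\le m$. The bound $|u^\top G(z)u|\le\|G(z)\|_F$ holds pointwise, however $u$ depends on the sample. By Cauchy--Schwarz,
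\[
|f(z)|^2\le\EE\big[\|G(z)\|_F^2\bigm|\cE\big]\le\frac{\EE\|G(z)\|_F^2}{p}\le\frac mp .
\]

\emph{Step 3: between the lines (Hadamard's argument).}
For $\tau>0$, consider $f(z)(m/p)^{-z}/(1+\tau z)$ on the strip $0\le\re z\le1/2$. Its modulus is at most $1$ on both edges, and it tends to $0$ uniformly as $|\im z|\to\infty$. By the maximum modulus principle on tall rectangles, its modulus is at most $1$ on the whole strip. Since $f$ is real on the real axis, letting $\tau\to0$ gives
\[
f(x)\le(m/p)^x\qquad\text{for }0\le x\le1/2 .
\]
Both sides equal $1$ at $x=0$, so their right derivatives satisfy $f'(0)\le\ln(m/p)$. By \eqref{eq:origin}, $s\le\ln(m/p)$, that is, $p\le me^{-s}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}
The kernel of $\Theta^*$ has codimension at most $r$. By \eqref{eq:main}, every $x$ in it satisfies $\|\Theta_1x\|_2\le\varepsilon\|x\|_2$. It therefore intersects trivially the span of the right singular vectors of $\Theta_1$ whose singular values exceed $\varepsilon$. So there are at most $r$ such singular values. Since $\lth=\sqrt2\,\varepsilon\ge\varepsilon$, we get $\rank(\hat\Theta)\le r$. Thresholding moves $\Theta_1$ by at most $\lth$ in operator norm, so $\|\hat\Theta-\Theta^*\|_\op\le\lth+\varepsilon=(1+\sqrt2)\varepsilon$.
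\end{proof}

\subsection{Proof of Corollary~\ref{cor:norms}}

\begin{proof}
By Theorem~\ref{thm:threshold}, $\hat\Theta-\Theta^*$ has at most $2r$ nonzero singular values, each at most $(1+\sqrt2)\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:warm}}

\begin{proof}
Put $\kappa=\sqrt{B(Q)\ln(4d/\delta)/n_0}$. A run of Algorithm~\ref{alg:lpa} with $n_0/2$ samples, failure rate $\delta/2$ and radius $R_0$ has $\varepsilon=2(\sigma+R_0)\kappa$. Hence $(1+\sqrt2)\varepsilon\le5(\sigma+R_0)\kappa$.

By Assumption~\ref{as:reward}, the first run satisfies the hypothesis of Theorem~\ref{thm:theta1}. Assumption~\ref{as:op}, Corollary~\ref{cor:norms} and the condition on $n_0$ then give, with probability at least $1-\delta/2$,
\[
\sup_{A\in\cA}|\inner{\Theta_0-\Theta^*}{A}|\le\|\Theta_0-\Theta^*\|_*\le10\,r(\sigma+\rmax)\kappa\le\sigma .
\]
Condition on a first half for which this holds. The second half is independent of the first, so Theorems~\ref{thm:theta1} and~\ref{thm:threshold} apply to the second run with $R_0=\sigma$. With conditional probability at least $1-\delta/2$, its output has rank at most $r$ and operator norm error at most $10\sigma\kappa$. The two failure probabilities sum to at most $\delta$.
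\end{proof}

\end{document}
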